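\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{\bf Doubly robust root-$n$ inference for the mean of a bounded outcome using nonparametric working models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Imputation relies on a model for the outcome, and propensity score weighting on a model for the response. When the models are nonparametric and one of them fails, their usual doubly robust combination can lose its root-$n$ rate and its confidence interval. We construct a single estimator that keeps both. We assume that the outcome is bounded and missing at random, and that the response probability has a known positive lower bound. For any two bounded kernels with separable reproducing kernel Hilbert spaces, the estimator is root-$n$ consistent and attains the efficiency bound of the unrestricted model if either the regression function lies in the first space or the inverse propensity score lies in the second. The other function need only be measurable, and the user need not know which model holds. For general classes with uniform entropy $H$, the root-$n$ rate holds on the union of the two models if $\int_{\epsilon^2}^{\epsilon}H(t)^{1/2}dt$ is bounded. For $H$ of at least geometric growth, this condition is necessary in the worst case over classes, even when the correct model is known. Under monotone nonresponse with a fixed number of waves, one correct kernel model at each wave is enough. The construction is based on defensive forecasting.
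\end{abstract}

\section{Introduction}

Nonresponse is usually handled by imputing the missing values or by weighting the respondents. Each method needs its own model, and the analyst seldom knows which of the two deserves trust. Doubly robust estimation (Robins et al., 1994; Bang and Robins, 2005) addresses this difficulty. With parametric working models, it gives root-$n$ inference whenever one model is correct (Kim and Haziza, 2014).

Nonparametric working models are more likely to be correct, but they weaken this guarantee. The bias of the usual estimator is governed by the product of two estimation errors (Chernozhukov et al., 2018). If one model is wrong, a single nonparametric error remains, and it can be much larger than $n^{-1/2}$. When only the convergence rates of two fitted functions are known, the loss cannot be avoided (Jin and Syrgkanis, 2024; Bonvini et al., 2024).

Root-$n$ inference is available if one commits to a side. On the outcome side, Wang and Kim (2021) studied imputation by undersmoothed kernel ridge regression (KRR) in a reproducing kernel Hilbert space (RKHS), with no model for the response; see also Hirshberg et al.\ (2019). Athey et al.\ (2018) treated sparse linear models, Hirshberg and Wager (2021) treated convex Donsker classes, and Gu et al.\ (2026) treated general learners. On the response side, Wang and Shah (2024) allowed an arbitrary regression function under a sparse logistic propensity score. Kim et al.\ (2022) calibrated a predictor against a class of propensity scores. Wang and Kim (2021) also proposed kernel propensity weights, tuned so that they reproduce the mean of the fitted regression function. Their two estimators raise the question studied here: can one estimator be valid under either nonparametric model, with nothing assumed about the other function?

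Positive answers are known for particular structures. The closest is that of Liu et al.\ (2023), whose doubly calibrated estimator is root-$n$ consistent when one of two sparse generalized linear models holds. For linear sieves, higher order influence functions reduce the bias essentially to a product of approximation errors, under conditions on the basis and the covariate distribution (Liu et al., 2017). Han and Ding (2026) studied the double robustness of sieve imputation. For generic fitted functions, van der Laan (2014), Benkeser et al.\ (2017), van der Laan et al.\ (2024) and Bonvini et al.\ (2024) obtained doubly robust inference under further conditions on auxiliary regressions that involve the fitted values. Gu (2026) studied moment calibration of black-box learners, including a construction for treatment effects that extends Wang and Shah (2024).

In this paper, we answer the question for general working models, assuming a bounded outcome and a known lower bound on the response probability. The main result is a finite-sample bound that needs no other condition on the distribution beyond missingness at random. We obtain three consequences.
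\begin{enumerate}
\item For any two bounded kernels with separable RKHSs, one estimator is root-$n$ consistent and has the efficient influence function whenever either kernel model holds. There is no condition on eigenvalues, eigenfunctions or the dimension, and no penalty has to be selected.
\item For general classes, convex or not, we find an entropy condition for doubly robust root-$n$ estimation. It is weaker than finiteness of the entropy integral. Among entropy bounds of at least geometric growth it cannot be weakened, even for an analyst who is told that the outcome model is correct.
\item For a panel with a fixed number $T$ of waves, the conclusions in item 1 hold under each of the $2^T$ ways of having one correct model per wave.
\end{enumerate}
To our knowledge, none of these was previously available.

The units are processed in sequence, as in the online one-step estimator of van der Laan and Lendle (2014). The imputed value and the weight of each unit are chosen by defensive forecasting (Levin, 1976; Vovk et al., 2005; Chernov et al., 2010), a fixed point device that keeps a given test martingale from growing. We combine it with the change of measure inequality of PAC-Bayesian analysis (Catoni, 2007). The new ingredient is the choice of the test, which balances both residuals against both models at once.

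Section 2 gives the setup and the estimator, and Section 3 the main theory. Section 4 treats kernel models and general function classes. Section 5 applies the method to panel nonresponse, and Section 6 concludes. The proofs are in the supplementary material at the end.

\section{Basic setup}

Let $(x_i,\delta_i,y_i)$, $i=1,\ldots,n$, be independent copies of $(X,\delta,Y)$, where $X$ takes values in a standard Borel space. The covariates $\bx=(x_1,\ldots,x_n)$ and the response indicators are always recorded, and $y_i$ is recorded when $\delta_i=1$. The target is $\theta=E(Y)$. Write
\[
m(x)=E(Y\mid X=x),\qquad \pi(x)=P(\delta=1\mid X=x),\qquad \omega(x)=1/\pi(x).
\]
We make the following assumptions.
\begin{description}
\item{[A1]} $0\le Y\le1$.
\item{[A2]} $Y$ and $\delta$ are independent given $X$, and $\pi(x)\ge c$ for a known $c\in(0,1)$.
\end{description}
We identify a function $f$ with the vector of its values $f_i=f(x_i)$, and put $\|f\|_n^2=n^{-1}\sum_i f_i^2$.

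For an imputed value $a$ and a weight $w$, define $\eta_i(a,w)=a+\delta_iw(y_i-a)$. Our estimator has the familiar form
\begin{equation}\label{est}
\hat\theta=\avg\hat\eta_i,\qquad \hat\eta_i=\eta_i(a_i,w_i).
\end{equation}
The pair $(a_i,w_i)\in[0,1]\times[1,1/c]$ will be computed from $\bx$ and the units before $i$. Then $\eta_i(m_i,w_i)$ and $\eta_i(a_i,\omega_i)$ both have conditional mean $m_i$, however poor the pair may be. Moreover,
\begin{align}
\hat\eta_i-\eta_i(m_i,w_i)&=-c^{-1}U_i(m_i-a_i), & U_i&=c(1-\delta_iw_i),\label{id1}\\
\hat\eta_i-\eta_i(a_i,\omega_i)&=-V_i(\omega_i-w_i), & V_i&=\delta_i(y_i-a_i).\label{id2}
\end{align}
The residuals $U_i$ and $V_i$ are observed and lie in $[-1,1]$. We therefore try to make both of them nearly orthogonal to $f-a$ for every candidate regression function $f$, and to $g-w$ for every candidate weight function $g$.

The outcome model and the response model are represented by probability measures $\mu$ and $\nu$ on $\mathbb{R}^n$, which may depend measurably on $\bx$. We call them priors, although all our statements are frequentist. A \emph{term} is specified by three choices:
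\begin{itemize}
\item a residual $R\in\{U,V\}$;
\item a sign $\varsigma\in\{-1,1\}$;
\item a direction, either $d_i(h)=h_i-a_i$ with $h\sim\mu$, or $d_i(h)=h_i-w_i$ with $h\sim\nu$.
\end{itemize}
Let $s=c^2/4$. For each of the eight terms put
\[
L_i(h)=\exp\sum_{t\le i}\left\{\varsigma sR_td_t(h)-\tfrac12s^2d_t(h)^2\right\},
\]
and let $E_h$ denote integration over the prior of that term. Finally, let $\psi(z)=e^{-z^2/2}\sinh z$. For $i=1,\ldots,n$ we proceed as follows.
\begin{description}
\item{[Step 1]} For $R\in\{U,V\}$ and a trial value $(a,w)$ of $(a_i,w_i)$, form
\[
\Phi_R(a,w)=\frac18\sum_{\text{terms with residual }R}E_h\big[L_{i-1}(h)\,\psi\{\varsigma s\,d_i(h)\}\big].
\]
\item{[Step 2]} Let $(a_i,w_i)$ solve
\begin{equation}\label{fix}
a=\big[a+\Phi_V(a,w)\big]_0^1,\qquad w=\big[w+\Phi_U(a,w)\big]_1^{1/c},
\end{equation}
where $[\,\cdot\,]_l^u$ denotes truncation to $[l,u]$.
\item{[Step 3]} Read $(\delta_i,\delta_iy_i)$ and compute $U_i$, $V_i$ and $\hat\eta_i$.
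\end{description}
Since $L_i\le e^{i/2}$ and $\psi$ is bounded and continuous, $\Phi_U$ and $\Phi_V$ are continuous. By Brouwer's theorem, the solutions of (\ref{fix}) form a nonempty compact set. We take its lexicographically smallest point, which is a measurable function of the data.

\section{Main Theory}

We first measure how well a prior represents a function. For $f\in\mathbb{R}^n$ define
\begin{equation}\label{kappa}
\kappa_\mu(f)=\inf_\rho\left\{\int\|h-f\|_n^2\,d\rho(h)+\frac{\KL(\rho\,\|\,\mu)}{n}\ :\ \int h\,d\rho(h)=f\right\},
\end{equation}
where $\rho$ ranges over probability measures and $\KL$ is the Kullback--Leibler divergence. In the examples below, $\kappa_\mu(f)$ behaves like the \emph{square} of the error with which $f$ can be estimated. Let
\begin{align*}
e_{\rm out}&=\inf_f\{\|m-f\|_n+\kappa_\mu(f)\},\qquad
e_{\rm res}=\inf_g\{\|\omega-g\|_n+\kappa_\nu(g)\},\\
e_{\times}&=\inf_{f,g}\{\|m-f\|_n\|\omega-g\|_n+\kappa_\mu(f)+\kappa_\nu(g)\},
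\end{align*}
and $e_n=\min(1,e_{\rm out},e_{\rm res},e_\times)$. Note that $e_{\rm out}$ involves neither $\omega$ nor $\nu$, and $e_{\rm res}$ involves neither $m$ nor $\mu$. Expectations of such quantities may be read as outer expectations.

Unless stated otherwise, $C$ is a constant that depends only on $c$, and $\Lambda$ is a nonnegative random variable with $E(e^{\Lambda/C}\mid\bx)\le C$. Both may change from line to line. The first lemma states the balancing property of the estimator. It holds whether or not either model is correct.

\begin{lemma}\label{bal}
Under [A1]--[A2], for $R\in\{U,V\}$ and simultaneously for all $f,g\in\mathbb{R}^n$,
\begin{align*}
\Big|\avg R_i(f_i-a_i)\Big|&\le\frac s2\|f-a\|_n^2+\frac{\kappa_\mu(f)}{s}+\frac{\Lambda}{n},\\
\Big|\avg R_i(g_i-w_i)\Big|&\le\frac s2\|g-w\|_n^2+\frac{\kappa_\nu(g)}{s}+\frac{\Lambda}{n}.
\end{align*}
\end{lemma}

Two of these four inequalities force $a$ and $w$ to predict well.

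\begin{lemma}\label{learn}
Under [A1]--[A2], for any $f,g\in\mathbb{R}^n$ that are fixed given $\bx$,
\[
\|f-a\|_n^2\le C\{\|m-f\|_n^2+\kappa_\mu(f)\}+\frac\Lambda n,\qquad
\|g-w\|_n^2\le C\{\|\omega-g\|_n^2+\kappa_\nu(g)\}+\frac\Lambda n.
\]
\end{lemma}

The other two then bound the averages of (\ref{id1}) and (\ref{id2}) by squared prediction errors. This gives our main result.

\begin{theorem}\label{main}
Suppose [A1]--[A2] hold. For any priors and any $\bx$, one of the two choices $\eta_i^*=\eta_i(m_i,w_i)$ for all $i$, or $\eta_i^*=\eta_i(a_i,\omega_i)$ for all $i$, satisfies
\begin{equation}\label{mainbd}
\Big|\hat\theta-\avg\eta_i^*\Big|\le Ce_n+\frac\Lambda n .
\end{equation}
Given $\bx$, the variables $\eta_i^*-m_i$ are martingale differences bounded by $C$. Consequently,
\[
E(\hat\theta-\theta)^2\le C\{n^{-1}+E(e_n^2)\}.
\]
\end{theorem}

\begin{remark}\label{mix}
If $\mu\ge p\mu'$ for a probability measure $\mu'$, then $\kappa_\mu\le\kappa_{\mu'}+n^{-1}\log(1/p)$. Thus $J$ working models can be mixed on each side at a cost of $n^{-1}\log J$, and only one of the $2J$ has to be correct. We may also give mass $1/2$ to functions $\tilde m$ and $\tilde\omega$ fitted on independent data. Then $e_\times\le\|m-\tilde m\|_n\|\omega-\tilde\omega\|_n+2/n$, so the usual product bound is retained. The form of $e_\times$, a product of approximation errors plus squared stochastic errors, is the benchmark discussed by Gu et al.\ (2026); see also Gu (2026).
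\end{remark}

For efficiency, the function that lies outside its model should still be estimated consistently, at any rate. Let $\{\varphi_1,\varphi_2,\ldots\}$ be the rational-valued simple functions on a countable algebra that generates the Borel sets. This \emph{dictionary} is dense in $L^2$ of every covariate distribution. The next condition concerns only the priors, and by Remark \ref{mix} it can always be arranged.
\begin{description}
\item{[A3]} For each $j$ there is $p_j>0$ such that both priors give mass at least $p_j$ to $\varphi_j$ for all large $n$.
\end{description}

We consider two variance estimators. The first is the linearization estimator
\[
\hat V=\frac{1}{n(n-1)}\sum_{i=1}^n(\hat\eta_i-\hat\theta)^2 .
\]
The second uses random groups. Compute (\ref{est}) separately in $N$ disjoint groups of size $k=\lfloor n/N\rfloor$. Let $\bar\theta$ be the mean of the $N$ estimates, and let $\hat V_G$ be their sample variance divided by $N$.

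\begin{theorem}\label{clt}
Suppose [A1]--[A3] hold, and let
\[
\sigma^2=\Var\{m(X)\}+E\{\Var(Y\mid X)/\pi(X)\}.
\]
(i) At every distribution for which $n^{1/2}e_n\to0$ in probability,
\[
\hat\theta=\avg\eta_i(m_i,\omega_i)+o_p(n^{-1/2}),\qquad n^{1/2}(\hat\theta-\theta)\to N(0,\sigma^2),
\]
and $n\hat V\to\sigma^2$ in probability.

\noindent(ii) Let $\mathcal P$ be a family of distributions with $\inf_{\mathcal P}E\{\Var(Y\mid X)\}>0$ and
$\epsilon_k=k^{1/2}\sup_{\mathcal P}\{E(e_k^4)\}^{1/4}\to0$. Let $N\to\infty$ so slowly that $N(\epsilon_k^2+k^{-1})\to0$. Then $(\bar\theta-\theta)/\hat V_G^{1/2}\to N(0,1)$ uniformly over $\mathcal P$, and $n\hat V_G\to\sigma^2$ in probability at each member of $\mathcal P$.
\end{theorem}

The variance $\sigma^2$ is the efficiency bound of the unrestricted model (Robins et al., 1994). A parametric doubly robust estimator generally needs both of its models to have the influence function in (i). Here one model is enough.

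\section{Choice of the working models}

\subsection{Kernel models}

Let $K_1$ and $K_2$ be measurable positive semidefinite kernels with $K_j(x,x)\le1$, whose RKHSs $\cH_1$ and $\cH_2$ are separable. Let $\bK_j$ be the Gram matrices. The prior $\mu$ spreads half of its mass equally over the normal laws
\[
N(0,\bK_1/\lambda),\qquad \lambda\in\{1,2,4,\ldots,2^{\lceil\log_2n\rceil}\}.
\]
It puts the other half on $\varphi_1,\ldots,\varphi_n$, with weights proportional to $2^{-j}$. The prior $\nu$ is built from $K_2$ in the same way.

\begin{theorem}\label{ker}
Suppose [A1]--[A2] hold. With these priors,
\[
\{E(\hat\theta-\theta)^2\}^{1/2}\le Cn^{-1/2}\left\{1+\min(\|m\|_{\cH_1},\|\omega\|_{\cH_2})\right\},
\]
where the norm of a function outside the space is infinite. If $m\in\cH_1$ or $\omega\in\cH_2$, then the conclusions of Theorem \ref{clt}(i) hold.
\end{theorem}

\begin{remark}
The response model of Wang and Kim (2021) has the form $\omega=1+e^{\phi_0+h}$, with $h$ in the RKHS of a kernel $K$, which we scale so that $K(x,x)\le 1$. Expanding the exponential shows that $e^h$ lies in the RKHS of $e^K$, with squared norm at most $\exp(\|h\|^2)$. Hence $K_2=(1+e^K)/(1+e)$ covers this model. Under [A1]--[A2], Theorem \ref{ker} therefore applies when either their outcome model or their response model holds.
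\end{remark}

\begin{remark}
For the component $N(0,\bK_1/\lambda)$, the measure proportional to $L_{i-1}\,d\mu$ is the Gaussian process posterior for the responses $a_t+\varsigma R_t/s$, $t<i$, with error variance $s^{-2}$. Its mean is a KRR fit with penalty $\lambda/s^2$. Since $\psi$ is a difference of two Gaussian curves, $\Phi_U$ and $\Phi_V$ have closed forms. The method thus consists of $O(\log n)$ recursive KRR fits and two scalar equations per unit.
\end{remark}

\subsection{General function classes}

Let $H:(0,1]\to[1,\infty)$ be nonincreasing. We say that a class has \emph{entropy $O(H)$} if there is $C_0$ with the following property: for every finitely supported distribution $Q$ and every $t\in(0,1]$, a subset whose pairwise $L^2(Q)$ distances exceed $t$ has at most $\exp\{C_0H(t)\}$ elements. Each class is assumed to contain a countable subset that is dense under pointwise convergence. Put
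\[
I(\epsilon)=\int_{\epsilon^2}^{\epsilon}H(t)^{1/2}\,dt,\qquad 0<\epsilon<1.
\]

\begin{theorem}\label{ent}
(i) Let $\cF$ and $\cG$ be classes with entropy $O(H)$, taking values in $[0,1]$ and $[1,1/c]$. Let $\mathcal P$ consist of all distributions that satisfy [A1]--[A2] and have $m\in\cF$ or $\omega\in\cG$. If $I$ is bounded, there are priors satisfying [A3] for which
\[
\sup_n\ \sup_{\mathcal P}\ nE(\hat\theta-\theta)^2<\infty .
\]
If $I(\epsilon)\to0$ as $\epsilon\to0$, then $n^{1/2}e_n\to0$ uniformly over $\mathcal P$ and $\bx$, so the conditions on $e_n$ in Theorem \ref{clt} hold.

\noindent(ii) Suppose that $I$ is unbounded and $H(t/2)\ge2H(t)$ for all $t$. Then there is a class $\cF$ with entropy $O(H)$, on the space $\{-1,1\}^{\mathbb N}$, such that
\[
\limsup_{n\to\infty}\ \inf_{\tilde\theta}\ \sup\ nE(\tilde\theta-\theta)^2=\infty .
\]
The infimum is over all estimators, and the supremum is over the distributions that satisfy [A1]--[A2] and have $m\in\cF$.
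\end{theorem}

Under the growth condition in (ii), an entropy bound therefore guarantees doubly robust root-$n$ estimation exactly when it guarantees root-$n$ estimation under the outcome model alone. For $H(t)=t^{-p}$ the condition is $p<2$. A finite entropy integral gives $I(\epsilon)\to0$. The function $H(t)=\{t\log(e/t)\}^{-2}$ has an infinite entropy integral and bounded $I$.

\begin{remark}
Theorem \ref{main} also applies to models that grow with $n$. For a bounded monotone link $\ell$, the functions $\ell(x^{\rm T}\beta)$, where $\beta\in\mathbb{R}^p$ has at most $q$ nonzero entries, have an $n^{-1}$-net of log size $O\{q\log(np)\}$ (van der Vaart and Wellner, 1996, Section 2.6). A uniform prior on the net gives $e_n=O\{q\log(np)/n\}$ if either model of this form holds. This is the kind of guarantee obtained by Liu et al.\ (2023), here with no condition on the design. We do not claim a fast algorithm for such priors.
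\end{remark}

\section{Application to panel nonresponse}

Let the complete record be $(X_1,\ldots,X_T,Y)$, and write $Z_k=(X_1,\ldots,X_k)$. The indicators satisfy $1=\delta_0\ge\delta_1\ge\cdots\ge\delta_T$. We observe $X_k$ when $\delta_{k-1}=1$, and $Y$ when $\delta_T=1$. We replace [A2] by its sequential version.
\begin{description}
\item{[A2$'$]} $P(\delta_k=1\mid\delta_{k-1}=1,Z_T,Y)=\pi_k(Z_k)\ge c$ for $k=1,\ldots,T$, with $c\in(0,1)$ known.
\end{description}
Put $m_k=E(Y\mid Z_k)$ and $\omega_k=1/\pi_k$. Luedtke et al.\ (2017) and Rotnitzky et al.\ (2017) constructed estimators that are consistent if one of $m_k$ and $\omega_k$ is correctly modelled at each wave. We obtain root-$n$ inference under the same requirement with nonparametric models. In this section and its proof, subscripts refer to waves and the unit index is mostly suppressed.

Given imputed values $a_k$ and weights $w_k$ at the waves that a unit reaches, set
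\begin{equation}\label{rec}
D_{T+1}=Y,\qquad D_k=a_k+\delta_kw_k(D_{k+1}-a_k).
\end{equation}
The estimator $\hat\theta_T$ is the sample mean of $D_1$. Let $B_k=(3/c)^{T+1-k}$. We take $|a_k|\le B_{k+1}$ and $w_k\in[1,1/c]$, so that $|D_k|\le B_k$.

At wave $k$, the priors $\mu_k$ and $\nu_k$ are laws of jointly measurable random functions $f_k$ and $g_k$ of $Z_k$. They may depend on $n$ but not on the data, and the $2T$ functions are drawn independently. The residuals are
\[
U_k=c(1-\delta_kw_k),\qquad V_k=\delta_k(D_{k+1}-a_k)/(2B_1).
\]
The directions are
\[
\delta_{k-1}q_1\cdots q_{k-1}(f_k-a_k)\quad\text{and}\quad\delta_{k-1}q_1\cdots q_{k-1}(g_k-w_k),\qquad q_j\in\{1,a_j,w_j,f_j,g_j\}.
\]
Wave $k$ thus has $8\cdot5^{k-1}$ terms. For each unit we apply Steps 1--2 at its successive waves. We average over the terms of the wave, truncate $a$ to $[-B_{k+1},B_{k+1}]$, and take $s=c^2/(8B_1)$. The residuals are computed when the unit is finished.

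For each $k$, let $h_k$ be either $m_k$ or $\omega_k$. This choice is nonrandom and is not known to the estimator. Let $\bar\kappa_k$ be (\ref{kappa}) for the corresponding prior at the $n$ values of $Z_k$, observed or not, with the added constraint that every coordinate has variance at most one under $\rho$. Define
\[
\bar e_n=\sum_{k=1}^T\min\Big[1,\ \inf_{f\in\mathbb{R}^n}\big\{\max_i|h_{k,i}-f_i|+\bar\kappa_k(f)\big\}\Big].
\]
Let $D^0$ be $D_1$ evaluated at $(a_k,w_k)=(m_k,\omega_k)$ for all $k$. Then $D^0-\theta$ is the efficient influence function of the unrestricted model (Bang and Robins, 2005).

\begin{theorem}\label{panel}
Suppose [A1] and [A2$'$] hold, and let $C$ depend on $c$ and $T$.

\noindent(i) For each of the $2^T$ choices of $(h_1,\ldots,h_T)$, we have $E(\hat\theta_T-\theta)^2\le C\{n^{-1}+E(\bar e_n^2)\}$.

\noindent(ii) If [A3] holds at each wave and $n^{1/2}\bar e_n\to0$ in probability for some choice, then $n^{1/2}(\hat\theta_T-\theta)\to N\{0,\Var(D^0)\}$. The sample variance of $D_1$ is consistent for $\Var(D^0)$.

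\noindent(iii) Use at each wave the Gaussian process priors of Section 4.1, with spaces $\cH_{1k}$ and $\cH_{2k}$. If for every $k$ either $m_k\in\cH_{1k}$ or $\omega_k\in\cH_{2k}$, then (ii) applies, and
\[
\{E(\hat\theta_T-\theta)^2\}^{1/2}\le Cn^{-1/2}\Big\{1+\sum_{k=1}^T\min(\|m_k\|_{\cH_{1k}},\|\omega_k\|_{\cH_{2k}})\Big\}.
\]
\end{theorem}

\section{Concluding Remarks}

For a bounded outcome and a known lower bound on the response probability, root-$n$ inference does not require a choice between a nonparametric outcome model and a nonparametric response model. This does not conflict with the impossibility results cited in the introduction, because our estimator uses the models themselves and not only two fitted functions.

Several questions remain. Theorem \ref{ent}(ii) concerns the worst class with a given entropy, and a particular class may allow root-$n$ estimation even though $I$ is unbounded. The estimator depends on the order of the units. Its constants have not been optimized, and we have not studied its finite-sample performance numerically. It would also be useful to allow unbounded outcomes and response probabilities that approach zero.

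\appendix
\section*{Supplementary material}

In S1--S3, a bar over a residual denotes its conditional mean given $\bx$ and the earlier units. By [A2],
\begin{equation}\label{means}
\bar U_i=c\pi_i(\omega_i-w_i),\qquad \bar V_i=\pi_i(m_i-a_i).
\end{equation}
Suppose that $|R_i|\le1$ and that $d_i$ is predictable. By Hoeffding's lemma, $\exp\sum_{t\le i}\{\pm s(R_t-\bar R_t)d_t-s^2d_t^2/2\}$ is a supermartingale. Hence
\begin{equation}\label{hoef}
\Big|\avg(R_i-\bar R_i)d_i\Big|\le\frac s2\|d\|_n^2+\frac\Lambda n .
\end{equation}

\subsection*{S1. Proofs of Lemmas \ref{bal} and \ref{learn}}

Let $W_i$ be the average of $E_hL_i(h)$ over the eight terms, so that $W_0=1$. For $|r|\le1$, convexity in $r$ and the bound $\cosh z\le e^{z^2/2}$ give
\[
e^{rz-z^2/2}\le e^{-z^2/2}(\cosh z+r\sinh z)\le1+r\psi(z).
\]
Therefore
\[
W_i-W_{i-1}\le\Phi_U(a_i,w_i)U_i+\Phi_V(a_i,w_i)V_i .
\]
At a solution of (\ref{fix}), $\Phi_V>0$ forces $a_i=1$ and $\Phi_V<0$ forces $a_i=0$. Thus $\Phi_V(a_i,w_i)(y-a_i)\le0$ for every $y\in[0,1]$, and so $\Phi_VV_i\le0$. In the same way, $\Phi_U(a_i,w_i)(z-w_i)\le0$ for every $z\in[1,1/c]$. Taking $z=\omega_i$ and using (\ref{means}) gives $\Phi_U\bar U_i\le0$. Hence $W_i$ is a supermartingale, and $\Lambda_0=\log(1+8W_n)$ satisfies $E(e^{\Lambda_0}\mid\bx)\le9$.

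Consider a term with prior $\mu$. Let $\rho$ have mean $f$, finite variance and finite divergence from $\mu$. By Jensen's inequality,
\[
\int\log L_n\,d\rho\le\KL(\rho\,\|\,\mu)+\log\int L_n\,d\mu\le\KL(\rho\,\|\,\mu)+\Lambda_0 .
\]
The left side equals
\[
\varsigma s\sum_{i=1}^nR_i(f_i-a_i)-\frac{ns^2}{2}\Big\{\|f-a\|_n^2+\int\|h-f\|_n^2\,d\rho\Big\}.
\]
Divide by $ns$, use both signs, and take the infimum over $\rho$. This proves the first inequality of Lemma \ref{bal}. The second follows in the same way. The argument holds on every sample path, so $f$ and $\rho$ may depend on all the data.

For Lemma \ref{learn}, note that $2(m_i-a_i)(f_i-a_i)\ge(f_i-a_i)^2-(m_i-f_i)^2$. The factors $\pi_i$ and $c\pi_i$ in (\ref{means}) lie in $[c^2,1]$. By (\ref{hoef}) and Lemma \ref{bal},
\[
\frac{c^2}{2}\|f-a\|_n^2-\frac12\|m-f\|_n^2\le\avg\bar V_i(f_i-a_i)\le s\|f-a\|_n^2+\frac{\kappa_\mu(f)}s+\frac\Lambda n .
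\]
Since $s=c^2/4$, the first inequality follows. The second is obtained from $(U,g,w,\omega)$ in place of $(V,f,a,m)$.\done

\subsection*{S2. Proof of Theorem \ref{main}}

We condition on $\bx$. Both choices of $\eta_i^*$ are bounded and have conditional mean $m_i$. The left side of (\ref{mainbd}) is bounded by $C$, so we may assume $e_n<1$.

Let $\Delta_1$ and $\Delta_2$ be the absolute values of the averages of (\ref{id1}) and (\ref{id2}). Fix $f$ and $g$, and put $r_1=\|m-f\|_n$ and $r_2=\|\omega-g\|_n$. Write $m-a=(f-a)+(m-f)$. Lemmas \ref{bal} and \ref{learn} give
\begin{equation}\label{d1}
\Delta_1\le C\{r_1^2+\kappa_\mu(f)\}+C\Big|\avg U_i(m_i-f_i)\Big|+\frac\Lambda n .
\end{equation}
The last average is at most $r_1$ in absolute value. If $e_n=e_{\rm out}$, choose $f$ within $1/n$ of that infimum. Then $r_1\le2$, and $\Delta_1\le Ce_n+\Lambda/n$. If $e_n=e_{\rm res}$, the same argument with $(V,g,w,\omega)$ bounds $\Delta_2$.

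If $e_n=e_\times$, choose $(f,g)$ within $1/n$ of that infimum. Suppose first that $r_1\le r_2$. By (\ref{hoef}), (\ref{means}) and the Cauchy--Schwarz inequality,
\[
\Big|\avg U_i(m_i-f_i)\Big|\le r_1^2+r_1\|\omega-w\|_n+\frac\Lambda n\le2r_1^2+r_1r_2+r_1\|g-w\|_n+\frac\Lambda n .
\]
Lemma \ref{learn} gives $r_1\|g-w\|_n\le C\{r_1r_2+r_1^2+\kappa_\nu(g)\}+\Lambda/n$. Since $r_1^2\le r_1r_2$, (\ref{d1}) yields $\Delta_1\le Ce_n+\Lambda/n$. If $r_2<r_1$, the symmetric argument bounds $\Delta_2$. This proves (\ref{mainbd}).

Finally, $n^{-1}\sum_i(\eta_i^*-m_i)$ has conditional second moment at most $C/n$, and $n^{-1}\sum_im_i$ has mean $\theta$ and variance at most $1/n$.\done

\subsection*{S3. Proof of Theorem \ref{clt}}

(i) By [A3], $\kappa_\mu(\varphi_j)\le n^{-1}\log(1/p_j)$ for large $n$. Lemma \ref{learn} then gives
\[
\limsup_nE\|a-m\|_n^2\le CE\{m(X)-\varphi_j(X)\}^2
\]
for every $j$. The dictionary is dense, so $E\|a-m\|_n^2\to0$. Likewise $E\|w-\omega\|_n^2\to0$.

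Write $\eta_i=\eta_i(m_i,\omega_i)$. Given $\bx$, the $\eta_i^*-\eta_i$ are martingale differences. Both $|\eta_i^*-\eta_i|$ and $|\hat\eta_i-\eta_i|$ are at most $C(|a_i-m_i|+|w_i-\omega_i|)$. With (\ref{mainbd}), this gives
\begin{equation}\label{lin}
nE\Big\{\Big(\hat\theta-\avg\eta_i\Big)^2\,\Big|\,\bx\Big\}\le C\Big\{ne_n^2+\frac1n+E\big(\|a-m\|_n^2+\|w-\omega\|_n^2\mid\bx\big)\Big\}.
\end{equation}
The right side is $o_p(1)$. The $\eta_i$ are independent and identically distributed with mean $\theta$ and variance $\sigma^2$, which proves the expansion and the limit law. Since $\|\hat\eta-\eta\|_n\to0$ in probability, $n\hat V\to\sigma^2$.

(ii) Let $\xi$ be $k^{1/2}$ times the error of one group estimate. By Theorem \ref{main} and Azuma's inequality,
\[
|E\xi|\le C(\epsilon_k+k^{-1/2}),\qquad E\xi^4\le C(1+\epsilon_k^4),
\]
uniformly over $\mathcal P$. For either choice, the conditional variance of $\eta_i^*$ is at least $c\Var(Y\mid x_i)$. Conditioning on the covariates and using (\ref{mainbd}), we get
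\[
\Var(\xi)\ge(c/2)E\{\Var(Y\mid X)\}-C(\epsilon_k^2+k^{-1}),
\]
which is bounded away from zero for large $n$. The $N$ groups give independent copies of $\xi$, and $N^{1/2}E\xi\to0$ uniformly. The Berry--Esseen theorem for their mean and Chebyshev's inequality for their sample variance give the uniform limit. At a fixed distribution, taking expectations in (\ref{lin}) with $k$ in place of $n$ shows that $\Var(\xi)\to\sigma^2$. Also $Nk/n\to1$, so $n\hat V_G\to\sigma^2$.\done

\subsection*{S4. Proof of Theorem \ref{ker}}

We drop the index of the kernel. Let $f\in\cH$. Its vector of values lies in the range of $\bK$ and satisfies $f^{\rm T}\bK^+f\le\|f\|_{\cH}^2$. Let $k_1\ge k_2\ge\cdots$ be the eigenvalues of $\bK$, whose sum is at most $n$. Take
\begin{equation}\label{rho}
\rho=N\{f,\ \bK(\bK+\lambda\bI)^{-1}\}.
\end{equation}
Then $n\int\|h-f\|_n^2\,d\rho=\sum_jk_j/(k_j+\lambda)$, and
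\[
2\KL\{\rho\,\|\,N(0,\bK/\lambda)\}=\lambda f^{\rm T}\bK^+f+\sum_j\Big\{\log\Big(1+\frac{k_j}\lambda\Big)-\frac{k_j}{k_j+\lambda}\Big\}.
\]
Using $u/(1+u)\le\log(1+u)$ and Remark \ref{mix}, we obtain for each $\lambda$ in the grid
\begin{equation}\label{kk}
n\kappa(f)\le\frac\lambda2\|f\|_{\cH}^2+\sum_j\log\Big(1+\frac{k_j}{\lambda}\Big)+\log(2\log_2n+4).
\end{equation}
The sum is at most $n/\lambda$. If $1+\|f\|_{\cH}\le n^{1/2}$, choose $\lambda$ within a factor two of $n^{1/2}/(1+\|f\|_{\cH})$. Otherwise the following bound is trivial:
\[
\min\{1,\kappa(f)\}\le Cn^{-1/2}(1+\|f\|_{\cH}).
\]
Taking $f=m$ or $f=\omega$ in Theorem \ref{main} proves the risk bound.

Let $\{\zeta_j\}$ be an orthonormal basis of $\cH$, and put $r_J(x)=\sum_{j>J}\zeta_j(x)^2$. Then $r_J\le1$ and $r_J\downarrow0$ pointwise. The matrix $\bK$ is the sum of a positive semidefinite matrix of rank at most $J$ and one of trace $\sum_ir_J(x_i)$. Hence $\sum_{j>J}k_j\le\sum_ir_J(x_i)$. Fix $\epsilon>0$, and for large $n$ take $\lambda\in[\epsilon n^{1/2},2\epsilon n^{1/2}]$. By (\ref{kk}),
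\[
n^{1/2}\kappa(f)\le\epsilon\|f\|_{\cH}^2+\frac{J\log(1+n)}{n^{1/2}}+\frac{1}{\epsilon n}\sum_{i=1}^nr_J(x_i)+o(1).
\]
Take expectations, and let $n\to\infty$, then $J\to\infty$, then $\epsilon\to0$. This shows that $n^{1/2}\kappa(f)\to0$ in probability. The priors satisfy [A3], so Theorem \ref{clt}(i) applies.\done

\subsection*{S5. Proof of Theorem \ref{ent}}

Put $H_j=H(2^{-j})$, $\gamma_j=2^{-j}H_j^{1/2}$ and $J_l=\sum_{j=l}^{2l}\gamma_j$. The integral of $H^{1/2}$ over $[2^{-j-1},2^{-j}]$ lies between $\gamma_j/2$ and $\gamma_{j+1}$. Hence $I$ is bounded if and only if $(J_l)$ is bounded, and $I(\epsilon)\to0$ if and only if $J_l\to0$.

\medskip
(i) Here $C$ may also depend on $C_0$. We construct $\mu$ from $\cF$, and $\nu$ is obtained from $\cG$ in the same way. The construction is a randomized form of chaining; compare Audibert and Bousquet (2007) and the unbiased multilevel estimators of Rhee and Glynn (2015).

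Let $l=\lceil(\log_2n)/4\rceil$. For $0\le j\le4l$, let $\mathcal N_j$ be a $2^{-j}$-net of $\cF$ in $\|\cdot\|_n$, chosen greedily from the countable dense subset. Then $\log|\mathcal N_j|\le C_0H_j$. Put $\mathcal N_{-1}=\{0\}$ and $p_j=\min\{1,2^{-j}(n/H_j)^{1/2}\}$. Let $\mu'$ be the law of
\[
h=\sum_{j=0}^{4l}\frac{\chi_j}{p_j}(u_j-v_j).
\]
Here $\chi_j$ is Bernoulli with mean $p_j$, the pair $(u_j,v_j)$ is uniform on $\mathcal N_j\times\mathcal N_{j-1}$, and all of these are independent. Let $\mu$ give half its mass to $\mu'$ and half to the dictionary, as in Section 4.1.

Suppose that $m\in\cF$. Let $f^{(j)}\in\mathcal N_j$ be nearest to $m$, with $f^{(-1)}=0$. Let $\rho$ be the law of $h$ when $(u_j,v_j)$ is fixed at $(f^{(j)},f^{(j-1)})$. Its mean is $f=f^{(4l)}$, and $\|m-f\|_n\le1/n$. Since $\|f^{(j)}-f^{(j-1)}\|_n\le C2^{-j}$,
\[
\int\|h-f\|_n^2\,d\rho\le C\sum_j4^{-j}(p_j^{-1}-1).
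\]
The pair at level $j$ affects $h$ only when $\chi_j=1$. The chain rule and the data processing inequality therefore give $\KL(\rho\,\|\,\mu')\le2C_0\sum_jp_jH_j$. By the choice of $p_j$,
\[
\kappa_\mu(f)\le\frac Cn+C\sum_{j=0}^{4l}\min\Big(\frac{H_j}n,\frac{\gamma_j}{n^{1/2}}\Big).
\]
Since $n^{1/2}\ge4^{l-1}$, it follows that
\[
n^{1/2}e_{\rm out}\le C\Big(n^{-1/2}+\sum_{j<l}4^{j-l}\gamma_j^2+J_l+J_{2l}\Big).
\]
Because $\gamma_j\le J_j$, the right side is bounded if $(J_l)$ is bounded, and it tends to zero if $J_l\to0$. The same bound holds for $e_{\rm res}$ when $\omega\in\cG$. Theorem \ref{main} completes the proof of (i).

\medskip
(ii) We perturb the regression function and the propensity score in the same directions, as in Robins et al.\ (2009), and we do so at many scales at once. Let $M_k=\lceil e^{H_k}\rceil$. Let $X$ consist of independent uniform signs $Z_{kj}$, for $k\ge1$ and $1\le j\le M_k$. For a small constant $\alpha\le(1-c)/16$, put $u_k=\alpha2^{-k}$ and
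\[
\cF=\Big\{\tfrac12-\tau+\sum_{k\in S}u_kZ_{kj_k}\ :\ |\tau|\le\tfrac14,\ S\text{ finite},\ 1\le j_k\le M_k\Big\}.
\]
Two members that agree at all levels up to $k$, and whose values of $\tau$ differ by at most $2^{-k-2}$, are within $2^{-k-1}$ in the supremum norm. The growth condition gives $H_j\le2^{j-k}H_k$ for $j\le k$, and $H_k\ge2^k$. So for $2^{-k-1}<t\le2^{-k}$, a $t$-separated subset has log size at most
\[
\log(2^{k+1}+1)+\sum_{j\le k}\log(M_j+1)\le CH_k\le CH(t).
\]
Thus $\cF$ has entropy $O(H)$.

Let $n=4^{2l}$. For $l\le k\le2l$, put $\beta_k=\min\{\gamma_k,2^{(2l-k)/2}\}$, and let $S$ be the set of such $k$ with $\beta_k\ge4^{l-k}$. We claim that $\sum_{k\in S}\beta_k$ is unbounded in $l$. The indices outside $S$ contribute at most $4/3$. If $(\gamma_k)$ is unbounded, then so is $\beta_l=\min(\gamma_l,2^{l/2})$. If $(\gamma_k)$ is bounded, then $J_l-\sum_{k=l}^{2l}\beta_k$ is bounded while $J_l$ is not. This proves the claim.

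Put $v_k=\alpha\beta_k2^{k-2l}$. Then $\sum_kv_k\le4\alpha$, and $n(u_k^2+v_k^2)\le2\alpha^2H_k$ for $k\in S$. For $\boldsymbol j=(j_k)_{k\in S}$, define
\[
A=\sum_{k\in S}u_kZ_{kj_k},\qquad B=\sum_{k\in S}v_kZ_{kj_k},\qquad\tau=\sum_{k\in S}u_kv_k=\frac{\alpha^2}{n^{1/2}}\sum_{k\in S}\beta_k .
\]
Let $Y$ be binary and $\pi_0=(1+c)/2$. Under $P_0$, take $\pi=\pi_0$ and $m=1/2$. Under $P_{\boldsymbol j}$, take $\pi=\pi_0(1+B)$ and $m=1/2+A-\tau$. All these distributions satisfy [A1]--[A2] and have $m\in\cF$. The mean is $1/2$ under $P_0$ and $1/2-\tau$ under each $P_{\boldsymbol j}$. The likelihood ratio of one observation is
\[
\ell_{\boldsymbol j}=(1-\delta)\Big(1-\frac{\pi_0B}{1-\pi_0}\Big)+\delta(1+B)\{1+2(2Y-1)(A-\tau)\}.
\]

For two indices $\boldsymbol j$ and $\boldsymbol j'$, let $O=\{k\in S:j_k=j_k'\}$. Let $A_O$, $B_O$ and $\tau_O$ be the sums restricted to $O$. Under $P_0$, the two likelihood ratios are conditionally independent given $(\delta,\delta Y)$ and $(Z_{kj_k})_{k\in O}$, and they have the same conditional mean. The conditional means of $B$ and $(1+B)(A-\tau)$ are
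\[
B_O\qquad\text{and}\qquad A_O+B_O(A_O-\tau)-\tau_O .
\]
Both have second moment at most $C\sum_{k\in O}(u_k^2+v_k^2)$. Hence
\[
E_0(\ell_{\boldsymbol j}\ell_{\boldsymbol j'})\le1+C\sum_{k\in O}(u_k^2+v_k^2),
\]
where $C$ depends only on $c$. Fix $\alpha$ so that $4C\alpha^2\le1$. Let $\bar P$ be the uniform mixture of the laws $P_{\boldsymbol j}^n$. Then
\[
1+\chi^2(\bar P,P_0^n)\le\prod_{k\in S}\big\{1+M_k^{-1}e^{Cn(u_k^2+v_k^2)}\big\}\le\prod_{k\ge l}(1+e^{-H_k/2})\to1 .
\]
So the total variation distance between $\bar P$ and $P_0^n$ tends to zero. Under one of the two, any estimator errs by at least $\tau/2$ with probability at least $1/2-o(1)$. Since $n\tau^2$ is unbounded, (ii) follows.\done

\subsection*{S6. Proof of Theorem \ref{panel}}

Write $\mathbb P_n$ for the average over units. Here $\Lambda$ satisfies $E(e^{\Lambda/C})\le C$ unconditionally. Call $k$ an outcome wave if $h_k=m_k$, and a response wave otherwise. Let $b_k$ be $a_k$ or $w_k$ accordingly, and put
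\[
S_k=\mathbb P_n\delta_{k-1}(h_k-b_k)^2,\qquad\Gamma=\bar e_n+(1+\Lambda)/n .
\]

\emph{Balance.} Since $|D_{k+1}|\le B_{k+1}$, the fixed point at wave $k$ gives $\Phi_VV_k\le0$, whatever happens at later waves. Given the earlier units, $Z_k$ and $\delta_{k-1}=1$, the mean of $U_k$ is $c\pi_k(\omega_k-w_k)$. As in S1, the average of $E_hL_i$ over the terms of wave $k$ is a supermartingale in $i$.

Apply Jensen's inequality as in S1, with $\rho$ a product of measures that come within $1/n$ of the infima in $\bar e_n$. We may assume $\bar e_n<1$, since otherwise the bounds below are trivial. The divergences add, and the first two moments of a direction factorize over the waves. Each factor $q_j$ has second moment at most $C$, by the variance constraint. Replacing the means of these measures by the functions $h_j$ changes each average by at most $C\Gamma$. Hence, for $R\in\{U_k,V_k\}$ and $Q=q_1\cdots q_{k-1}$ with $q_j\in\{1,a_j,w_j,h_j\}$,
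\begin{align}
|\mathbb P_n\delta_{k-1}QR(h_k-b_k)|&\le C(S_k+\Gamma),\label{m1}\\
|\mathbb P_n\delta_{k-1}R(h_k-b_k)|&\le(s/2)S_k+C\Gamma.\label{m2}
\end{align}

\emph{An unbiased comparison.} Let $(a_k^*,w_k^*)$ be $(m_k,w_k)$ at an outcome wave and $(a_k,\omega_k)$ at a response wave. Define $D_k^*$ by (\ref{rec}) with these values. Given the earlier units, $Z_k$ and $\delta_{k-1}=1$, backward induction and [A2$'$] show that $D_k^*$ has mean
\[
a_k^*+\pi_kw_k^*(m_k-a_k^*)=m_k .
\]
In particular, the values of $D_1^*-\theta$ are bounded martingale differences. Direct calculation gives $D_k-D_k^*=\delta_kw_k^*(D_{k+1}-D_{k+1}^*)-\varepsilon_k$, where
\[
\varepsilon_k=\begin{cases}c^{-1}U_k(m_k-a_k)&\text{at an outcome wave,}\\ 2B_1V_k(\omega_k-w_k)&\text{at a response wave.}\end{cases}
\]
Therefore, for $0\le k\le T$,
\[
\delta_k(D_{k+1}-D_{k+1}^*)=-\sum_{l>k}\delta_{l-1}w_{k+1}^*\cdots w_{l-1}^*\,\varepsilon_l .
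\]
Each $w_j^*$ is $w_j$ or $h_j$. So (\ref{m1}) gives, for $q=1$, and also for $q\in\{a_k,h_k\}$ when $k\ge1$,
\begin{equation}\label{m3}
|\mathbb P_nq\,\delta_k(D_{k+1}-D_{k+1}^*)|\le C\Big(\sum_{l>k}S_l+\Gamma\Big).
\end{equation}

\emph{Prediction errors.} At a response wave, $U_k(\omega_k-w_k)$ has conditional mean at least $4s(\omega_k-w_k)^2$. By (\ref{hoef}) and (\ref{m2}), $4sS_k\le sS_k+C\Gamma$.

At an outcome wave, put $V_k^*=\delta_k(D_{k+1}^*-a_k)/(2B_1)$. Then $V_k^*(m_k-a_k)$ has conditional mean at least $4s(m_k-a_k)^2$. By (\ref{m3}), replacing $V_k$ with $V_k^*$ in (\ref{m2}) costs at most $C(\sum_{l>k}S_l+\Gamma)$. Using (\ref{hoef}) again,
\[
4sS_k\le sS_k+C\Big(\sum_{l>k}S_l+\Gamma\Big).
\]
Backward induction gives $S_k\le C\Gamma$ for all $k$. Then (\ref{m3}) with $k=0$ gives $|\hat\theta_T-\mathbb P_nD_1^*|\le C\Gamma$, which proves (i).

\emph{Efficiency.} Under the conditions of (ii), $\Gamma=o_p(n^{-1/2})$. Let $h_k'$ be the function at wave $k$ that was not chosen, and let $b_k'$ be its fitted value. Let $\varphi$ be a dictionary function. Taking $\rho$ to be the point mass at $\varphi$ shows that (\ref{m2}) holds with $(\varphi,b_k')$ in place of $(h_k,b_k)$, including in $S_k$. It also shows that (\ref{m3}) holds with $q=\varphi$. In both, $C$ is replaced by a constant $C_\varphi$. The proof of Lemma \ref{learn}, with $V_k^*$ in place of $V_k$ when $b_k'=a_k$, now gives
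\[
\mathbb P_n\delta_{k-1}(\varphi-b_k')^2\le C\,\mathbb P_n(h_k'-\varphi)^2+C_\varphi\Gamma,
\]
where $C$ does not depend on $\varphi$. By density of the dictionary, $\mathbb P_n\delta_{k-1}(h_k'-b_k')^2\to0$ in probability. It also converges in mean, since it is bounded.

The values of $D_1^*-D^0$ are martingale differences bounded by $C\sum_k\delta_{k-1}|h_k'-b_k'|$. Hence $\hat\theta_T=\mathbb P_nD^0+o_p(n^{-1/2})$. Since also $S_k\to0$ in probability, $\mathbb P_n(D_1-D^0)^2\to0$ in probability. This proves (ii).

For (iii), the covariance matrix in (\ref{rho}) has eigenvalues at most one. So (\ref{rho}) meets the variance constraint, and the bounds of S4 hold for $\bar\kappa_k$.\done

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. \emph{J. R. Stat. Soc. B} 80, 597--623.

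Audibert, J.-Y. and Bousquet, O. (2007). Combining PAC-Bayesian and generic chaining bounds. \emph{J. Mach. Learn. Res.} 8, 863--889.

Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. \emph{Biometrics} 61, 962--973.

Benkeser, D., Carone, M., van der Laan, M. J. and Gilbert, P. B. (2017). Doubly robust nonparametric inference on the average treatment effect. \emph{Biometrika} 104, 863--880.

Bonvini, M., Kennedy, E. H., Dukes, O. and Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.

Catoni, O. (2007). \emph{PAC-Bayesian Supervised Classification}. Institute of Mathematical Statistics.

Chernov, A., Kalnishkan, Y., Zhdanov, F. and Vovk, V. (2010). Supermartingales in prediction with expert advice. \emph{Theoret. Comput. Sci.} 411, 2647--2669.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21, C1--C68.

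Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Han, F. and Ding, P. (2026). Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect. arXiv:2609.38692.

Hirshberg, D. A., Maleki, A. and Zubizarreta, J. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49, 3206--3227.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Kim, J. K. and Haziza, D. (2014). Doubly robust inference with missing data in survey sampling. \emph{Statist. Sinica} 24, 375--394.

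Kim, M. P., Kern, C., Goldwasser, S., Kreuter, F. and Reingold, O. (2022). Universal adaptability: target-independent inference that competes with propensity scoring. \emph{Proc. Natl. Acad. Sci.} 119, e2108097119.

Levin, L. A. (1976). Uniform tests of randomness. \emph{Soviet Math. Dokl.} 17, 337--340.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Liu, L., Wang, X. and Wang, Y. (2023). Root-n consistent semiparametric learning with high-dimensional nuisance functions under minimal sparsity. arXiv:2305.04174.

Luedtke, A. R., Sofrygin, O., van der Laan, M. J. and Carone, M. (2017). Sequential double robustness in right-censored longitudinal models. arXiv:1705.02459.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} 63, 1026--1043.

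Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89, 846--866.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.

Rotnitzky, A., Robins, J. and Babino, L. (2017). On the multiply robust estimation of the mean of the g-functional. arXiv:1705.08582.

van der Laan, L., Luedtke, A. and Carone, M. (2024). Doubly robust inference via calibration. arXiv:2411.02771.

van der Laan, M. J. (2014). Targeted estimation of nuisance parameters to obtain valid statistical inference. \emph{Int. J. Biostat.} 10, 29--57.

van der Laan, M. J. and Lendle, S. D. (2014). Online targeted learning. Working paper, Division of Biostatistics, University of California, Berkeley.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

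Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. \emph{Proceedings of AISTATS 2005}, 365--372.

Wang, H. and Kim, J. K. (2021). Statistical inference using regularized M-estimation in the reproducing kernel Hilbert space for handling missing data. arXiv:2107.07371.

Wang, Y. and Shah, R. D. (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. \emph{Ann. Statist.} 52, 1978--2003.

\endgroup
\end{document}
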